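\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The Price of Censoring in Budgeted Bidding\\ against a Diffusion Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency bids in $n$ auctions over a fixed horizon, pays a smooth convex penalty on its total spending, and sees a clearing price only when it wins. We determine what this censoring costs, in units of one auction, relative to an agency that sees every past price. Log-prices are diffusions with known drift and constant volatility. We assume a sufficiently high bid cap and an explicit monotonicity condition, which for linear payment costs covers all geometric Brownian and log-Ornstein--Uhlenbeck prices. In one market with clearing-price settlement, the cost is bounded, and a bid depending only on time and spending attains the full-information value in continuous time. In one market with first-price settlement, the cost is $(\Gamma/8+o(1))(\log\log n)^2$, where $\Gamma>0$ is a weighted expected local time at the reservation price. The answer changes when two or more markets share a budget penalty with positive second derivative. With bounded prices, linear payment costs and clearing-price settlement, the cost is then of order $n^{1/3}$, and every strategy attaining this order makes on average order $n^{1/3}$ unprofitable purchases.
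\end{abstract}

\section{Introduction}

A bidder in real-time advertising auctions often learns the clearing price only by winning. When prices persist, a lost auction has two consequences: the impression is gone, and the next bid rests on older information. Gamrani and Pham \cite{GP} model this situation with a latent diffusion price, a budget and an agency margin. They estimate the price through exploratory subcampaigns and insert the estimate into a full-information policy. They leave open the partially observed problem itself, whose state is a conditional distribution, and the question of how much to spend on exploration.

We study both questions in a version of their model with $n$ auction dates. The \emph{price of censoring} $\Delta_n$ is the difference between the optimal value when all past prices are disclosed and the optimal value when only the prices of won auctions are disclosed, measured in units of one auction. Neither bidder sees the current price, so $\Delta_n$ isolates the effect of censoring. Table~\ref{tab} gives the answer.

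\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Markets & Payment & $\Delta_n$ & Theorem\\
\midrule
one & clearing price & $O(1)$ & \ref{thm:second}\\
one & increases with the bid & $(\Gamma/8+o(1))(\log\log n)^2$ & \ref{thm:first}\\
several, one budget & clearing price & of order $n^{1/3}$ & \ref{thm:multi}\\
\bottomrule
\end{tabular}
\caption{The price of censoring under (H1)--(H3) of Section~\ref{sec:model}. The last row concerns bounded prices, linear payment costs and a budget penalty with positive second derivative.}
\label{tab}
\end{table}

\paragraph{Related work.}
With independent prices of known law, past prices carry no useful information, and the optimal bid depends on time and budget \cite{FGL}. Censoring matters when that law must be learned \cite{AKKS,HWZ,FJWZ}. Here the law is known and the hidden state moves.

The closest observation model is that of Mansourifard, Javidi and Krishnamachari \cite{MJK}, which is related to the censored newsvendor problem \cite{BCS}. They track a finite Markov chain with a piecewise linear cost and no budget. They describe policies by the actions taken between two full observations, bound the optimum by full observation with a one-step delay, and assess the gap numerically. We use the same benchmark and determine the size of the gap for auction payoffs. Paes Leme, Sivan, Teng and Worah \cite{LSTW} consider pricing against a random walk with binary feedback. Under diffusive scaling, their loss against a clairvoyant seller is of order $n^{2/3}$ rounds, up to logarithms. Slivkins and Upfal \cite{SU} study bandits with Brownian rewards; we borrow their idea of postponing an observation according to the distance from indifference.

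The full-information problem resembles the exercise of a swing contract, where concavity gives a threshold in the \emph{resource} variable \cite{BCV}. A bid can only implement a threshold in the \emph{price}. This requires a further argument, since the marginal value of the budget depends on the price.

\paragraph{Contributions.}
We first prove that the full-information buying region is a price threshold, and that the surplus crosses zero there with nonzero slope. No smoothness of the value function is assumed. For one market with clearing-price settlement, this solves the continuous-time censored problem exactly. When payments depend on the bid, we give a three-step rule and a lower bound over all censored strategies, with the same leading constant. For several markets we prove matching bounds on the loss and on the amount of exploration.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:bench} analyzes the informed benchmarks. Sections~\ref{sec:second}--\ref{sec:multi} treat the three rows of Table~\ref{tab}, and Section~\ref{sec:disc} discusses their scope. The appendices prove the supporting estimates.

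\section{The bidding problem and its information structures}
\label{sec:model}

\subsection{Prices, payments and budget}

There are $d\ge1$ markets. Let $B$ be a $d$-dimensional Brownian motion with constant positive definite covariance $\Sigma$; for $d=1$ write $\Sigma=\sigma^2$. The filtration $(\F_t)$ is generated by $B$ and an independent initial randomization. From a known starting point,
\[
dX^i_t=\mu_i(t,X^i_t)\,dt+dB^i_t,\qquad S^i_t=\psi(X^i_t),\qquad 0\le t\le T.
\]
Let $\mathcal L$ and $P_{t,t'}$ be the generator and transition operators of $X$. The function $\psi$ is smooth, bounded and strictly increasing, $(1+|x|)\psi'$ and $\psi''$ are bounded, and $\psi(x)=e^x$ for $e^x\le A$.

A bid $a$ stands for the amount $\psi(a)$ and wins if $a\ge X^i_t$. The bid $-\infty$ means abstention. For $d=1$ we require $a\le\log A$. No price above $A$ is then paid, so the model is simply $S=e^X$ with bid cap $A$. For $d\ge2$ we allow all $a\in[-\infty,\infty]$, so that any price can be inspected by buying.

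A winner pays $\pi(x,a)=\theta\psi(a)+(1-\theta)\psi(x)$, where $\theta\in[0,1]$. Thus $\theta=0$ is clearing-price settlement and $\theta=1$ is first-price settlement. With $\pi_i=\pi(x_i,a_i)$ and $\kappa\ge0$, the reward and spending rates are
\[
r(t,x,a)=\sum_i\bigl(v_i(t)-\kappa\pi_i^2\bigr)\one_{\{a_i\ge x_i\}},
\qquad
\Pi(x,a)=\sum_i\pi_i\one_{\{a_i\ge x_i\}}.
\]
Set $\bar\Pi=\sup\Pi$. We call payment costs \emph{linear} when $\kappa=0$. The continuous-time full-information value is
\begin{equation}\label{eq:V}
V(t,x,z)=\sup_a\E_{t,x,z}\Bigl[\int_t^Tr(u,X_u,a_u)\,du-G(Z_T)\Bigr],
\qquad dZ_u=\Pi(X_u,a_u)\,du,
\end{equation}
where $a$ ranges over progressive bid processes. Write $V_0=V(0,X_0,0)$. For $d\ge2$ we always take $\theta=\kappa=0$. Throughout, we assume:
\begin{enumerate}
\item[(H1)] The $\mu_i$ are smooth, with bounded derivatives of every positive order. The $v_i$ are smooth and positive on $[0,T]$. The function $G:\R\to\R$ is convex, and $G'$ is bounded and Lipschitz.
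\item[(H2)] With $m_0=\inf G'$, we have $v_i(t)-\kappa A^2-m_0A<0$ for all $i,t$.
\item[(H3)] One of the following holds:
\begin{enumerate}
\item[(A)] $\kappa=0$, and each $\mu_i(t,\cdot)$ is nonincreasing;
\item[(B)] $\kappa>0$, $d=1$, and $(\partial_t+\mathcal L)R$ is nondecreasing in $x$, where $R(t,x)=v(t)e^{-x}-\kappa e^x$.
\end{enumerate}
\end{enumerate}
Condition (H2) says that paying $A$ is never worthwhile. It forces $m_0>0$ in case (A). In case (B) it holds for large $A$, and underspending may be penalized.

\begin{example}
An agency margin $\beta$ and a penalty $g$ on the remaining budget, as in \cite{GP}, give $G(z)=g(B_0-(1+\beta)z)-\beta z$, where $B_0$ denotes the initial budget. Only the values of $G$ on $[0,\bar\Pi T]$ matter, so $g(y)=y^2$ is compatible with (H1). A running reward on cumulative conversions gives $v(t)=\gamma(T-t)$, to which we add a terminal value $v_0>0$ per impression.

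Case (A) includes geometric Brownian prices and log-Ornstein--Uhlenbeck prices with a smooth seasonal mean. For a positive-price analogue of the linear--quadratic benchmark in \cite{GP}, take $T=1$, $\mu(x)=2(\log\frac12-x)$, $\sigma=0.3$, $\kappa=0.72$ and $v(t)=v_0+1-t$ with $v_0\le\frac14$. Then
\[
e^x\partial_x(\partial_t+\mathcal L)R=1+v\,(1.955+\mu)+0.18\,e^{-\mu}(1.955-\mu).
\]
This is positive on each of the three intervals cut out by $\mu=\pm1.955$; on the leftmost, use $0.18\,e^{1.955}>1.25$. Hence (B) holds.
\end{example}

\subsection{Auction dates and observations}

Auctions take place at $t_k=kh$, $1\le k\le n$, where $h=T/n$. We abbreviate $X_{t_k}$ to $X_k$, and use $B_k$, $\F_k$ and $P_{k,l}$ in the same way. We write $\E_k$ for expectation given $\F_k$. A strategy earns
\[
J_n=\E\Bigl[h\sum_{k=1}^nr(t_k,X_k,a_k)-G(Z_n)\Bigr],\qquad Z_k=Z_{k-1}+h\Pi(X_k,a_k),\quad Z_0=0.
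\]
There are three information structures.
\begin{itemize}
\item \emph{Full} (F): $a_k$ is $\F_k$-measurable.
\item \emph{Uncensored} (U): $a_k$ is $\F_{k-1}$-measurable.
\item \emph{Censored} (C): $a_k$ depends only on the initial randomization, the earlier wins and losses, and the prices of earlier won auctions.
\end{itemize}
Their values satisfy $V_n^C\le V_n^U\le V_n^F$. Since one auction has weight $h$, we define
\[
\Delta_n=(V_n^U-V_n^C)/h.
\]
Constants $c,C>0$ do not depend on $n$ or on the strategy, and all estimates are for large $n$.

\section{The informed benchmarks}
\label{sec:bench}

\subsection{Dynamic programming and the marginal cost of spending}

To preserve concavity, we allow an auction to be split among bids according to a probability measure $\nu$, and extend $r$ and $\Pi$ linearly. This is only a device for the analysis. Starting from $W_n=-G$, define two recursions by
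\[
\mathcal B_k(x,z,\nu)=h\,r(t_k,x,\nu)+W_k\bigl(x,z+h\Pi(x,\nu)\bigr),
\]
\[
W^F_{k-1}=P_{k-1,k}\bigl[\max_\nu\mathcal B_k^F\bigr],\qquad
W^U_{k-1}=\max_\nu P_{k-1,k}\bigl[\mathcal B_k^U\bigr].
\]
We omit the superscript in statements valid for both. The marginal cost of spending and its smoothed version are
\[
M_k=-\partial_zW_k,\qquad \bar M_k=P_{k,k+1}M_{k+1},\qquad \bar M_n=G'.
\]
Below, $\nabla$ and the H\"older seminorm $[\,\cdot\,]_{1/2}$ refer to $x$.

\begin{proposition}\label{prop:dp}
\begin{enumerate}
\item[(a)] The functions $M_k\ge m_0$ are uniformly bounded, nondecreasing in $z$ and uniformly Lipschitz in $z$. For an optimal $\nu^*$,
\begin{equation}\label{eq:env}
M_{k-1}(x,z)=\E\bigl[M_k(X_k,z+h\Pi(X_k,\nu^*))\mid X_{k-1}=x\bigr].
\end{equation}
Consequently, for $k\le l$,
\begin{equation}\label{eq:sand}
P_{k,l}M_l(\cdot,z)\le M_k(\cdot,z)\le P_{k,l}M_l\bigl(\cdot,z+\bar\Pi(t_l-t_k)\bigr).
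\end{equation}
\item[(b)] We have $|\bar M_k-M_k|\le Ch$ and
\begin{equation}\label{eq:grad}
|\nabla\bar M_k|\le C(T-t_k)^{1/2},\qquad[\nabla\bar M_k]_{1/2}\le C(T-t_k)^{1/4}.
\end{equation}
\item[(c)] The functions $M=-\partial_zV$ and $\nabla M$ exist and are continuous. The differences $W_k-V(t_k)$, $\bar M_k-M(t_k)$ and $\nabla\bar M_k-\nabla M(t_k)$ tend to zero uniformly in $(k,x,z)$. The continuous-time forms of \eqref{eq:sand} and \eqref{eq:grad} hold for $M$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:dp}. Define the payoff net of the cost of spending, its maximum and its prediction by
\[
Q_k(x,z,a)=r(t_k,x,a)-\bar M_k(x,z)\Pi(x,a),\qquad H_k=\max_aQ_k,\qquad q_k=P_{k-1,k}Q_k.
\]
The \emph{gaps} of a strategy are
\begin{align*}
g^F_k&=H^F_k(X_k,Z_{k-1})-Q^F_k(X_k,Z_{k-1},a_k),\\
g^U_k&=\max_aq^U_k(X_{k-1},Z_{k-1},a)-q^U_k(X_{k-1},Z_{k-1},a_k).
\end{align*}
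The usual decomposition of a loss into Bellman gaps takes the following form.

\begin{lemma}\label{lem:gap}
For $\bullet\in\{F,U\}$ and every strategy admissible for $\bullet$,
\[
(V^\bullet_n-J_n)/h=\E\sum_kg^\bullet_k+O(1).
\]
Moreover, $V_n^\bullet\to V_0$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:dp}, $\mathcal B_k=W_k+hQ_k+O(h^2)$, and $Q_k$ is linear in $\nu$. Therefore
\[
\E_{k-1}\bigl[h\,r(t_k,X_k,a_k)+W_k(X_k,Z_k)+hg_k\bigr]=W_{k-1}(X_{k-1},Z_{k-1})+O(h^2).
\]
Summation gives $W_0(X_0,0)-J_n=h\E\sum g_k+O(h)$. Gaps are nonnegative and some strategy makes them all zero, so $V_n^\bullet=W_0^\bullet(X_0,0)+O(h)$.
\end{proof}

\subsection{The reservation price}

The \emph{surplus} from buying in market $i$ at the clearing price is
\[
K^i(t,x,z)=v_i(t)-\kappa\psi(x_i)^2-M(t,x,z)\psi(x_i).
\]
Let $K^i_k(x,z)$ be the same expression at $t_k$ with $\bar M_k$ in place of $M$. A higher price may lower $M$, so the sign of the slope of $K^i$ is not evident. Write $\partial=\sum_j\partial_{x_j}$.

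\begin{proposition}\label{prop:res}
There is $\eta_0>0$ such that $\partial K^i\le-c$ on $\{|K^i|\le\eta_0\}$, and on this set $x_i$ stays in a compact subset of $(-\infty,\log A)$. For $d=1$, $K(t,\cdot,z)$ has a unique zero $b(t,z)$, which is continuous and nonincreasing in $z$. We have $K<0$ for $x>b$, and
\begin{equation}\label{eq:Kshape}
c\min(1,b-x)\le K\le C\min(1,b-x)\qquad\text{for }x\le b.
\end{equation}
The same statements hold for $K^i_k$, with zero $b_k(z)$ when $d=1$.
\end{proposition}

The proof, in Appendix~\ref{app:res}, is the only place where the monotonicity in (H3) is used.

\subsection{Time spent near indifference}

Fix a market and any sequence of strategies, and put $\xi_k=K^i_k(X_k,Z_k)$. The next lemma is proved in Appendix~\ref{app:occ}.

\begin{lemma}\label{lem:occ}
\begin{enumerate}
\item[(a)] For $k<l$, $\tau=t_l-t_k$ and $p\ge1$,
\[
|\E_k[\xi_l-\xi_k]|\le C\tau,\qquad \E_k|\xi_l-\xi_k|^p\le C_p\tau^{p/2}.
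\]
If $|X_k|\le\tau^{-1/4}$, then $K^i_l(X_k,Z_k)=\xi_k+O(\tau^{3/4})$ and, in conditional $L^2$,
\begin{equation}\label{eq:lin}
\xi_l=\xi_k+\nabla K^i_l(X_k,Z_k)\cdot(B_l-B_k)+O(\tau^{3/4}).
\end{equation}
\item[(b)] For $\eta\ge\sqrt h$, we have $h\,\E\#\{k:|\xi_k|\le\eta\}\le C\eta$. Hence, for $p>1$,
\begin{equation}\label{eq:occ}
h\,\E\sum_k(1+|\xi_k|/\eta)^{-p}\le C_p\eta.
\end{equation}
\item[(c)] Let $O\subset(0,T)\times\R^{d+1}$ be open, let $O'\subset O$ be compact, and let $h^{1/3}\le\eta_n\to0$. Suppose that, with probability at least $p_0>0$, $\xi_k\xi_{k+1}\le0$ at some index with $(t_k,X_k,Z_k)\in O'$. Then
\[
h\,\E\#\{k:(t_k,X_k,Z_k)\in O,\ |\xi_k|\le\eta_n\}\ge c\,\eta_n,
\]
where $c$ depends only on $O$, $O'$, $p_0$ and the model.
\end{enumerate}
\end{lemma}

\section{One market with clearing-price settlement}
\label{sec:second}

Let $d=1$. We first identify the full-information optimum for any $\theta$. For $s=e^x\le A$, let $\pi^*(t,x,z)$ minimize $\kappa\pi^2+M(t,x,z)\pi$ over $[s,\theta A+(1-\theta)s]$. It is unique, since $\kappa>0$ or $M>0$. Put $\Pi^*=\pi^*\one_{\{x\le b(t,z)\}}$. When $K<0$, every purchase is unprofitable, because
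\begin{equation}\label{eq:neg}
v-\kappa\pi^2-M\pi\le(\pi/s)K\qquad\text{for }\pi\ge s.
\end{equation}
Thus $\Pi^*$ is the spending of a bid that maximizes $r-M\Pi$.

\begin{proposition}\label{prop:opt}
Almost surely, the equation $\dot Z_t=\Pi^*(t,X_t,Z_t)$, $Z_0=0$, has a unique absolutely continuous solution $Z^*$. It is adapted, and the associated bids attain $V_0$. If discrete strategies satisfy $J_n\to V_0$, their interpolated spending $Z^n$ satisfies $\E\sup_t|Z^n_t-Z^*_t|\to0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gap}, such strategies exist and satisfy $h\E\sum g^F_k\to0$. On compact subsets of $\{K\ne0\}$, the pair $(r,\Pi)$ maximizing $r-M\Pi$ is unique and continuous, and a small gap forces the realized pair to be close to it. By Lemma~\ref{lem:occ}(b), the expected time spent in $\{|K|\le\eta\}$ is at most $C\eta$ in the limit. Hence
\[
\delta_n:=\int_0^T|\dot Z^n_t-\Pi^*(t,X_t,Z^n_t)|\,dt\longrightarrow0\quad\text{in }L^1,
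\]
and the analogous statement holds for rewards.

Since $\Pi^*$ is nonincreasing in $z$, we have $\sup_t|Z^n_t-Z^{n'}_t|\le\delta_n+\delta_{n'}$. So $Z^n$ has an adapted limit $Z^*$. By Fatou's lemma, $K(t,X_t,Z^*_t)\ne0$ for almost every $t$, almost surely. We may therefore pass to the limit in the equation and in $J_n$. Monotonicity of $\Pi^*$ also gives uniqueness.
\end{proof}

\begin{theorem}\label{thm:second}
Assume (H1)--(H3), $d=1$ and $\theta=0$. In continuous time, the bid $a_t=b(t,Z_t)$, which uses only time and cumulative spending, has a unique closed-loop solution and attains the full-information value $V_0$. In discrete time, the bid $a_k=b^F_k(Z_{k-1})$ is censored-admissible and earns at least $V^F_n-Ch$. In particular, $\Delta_n=O(1)$.
\end{theorem}

\begin{proof}
For $\theta=0$ the bid $b(t,z)$ spends exactly $\Pi^*(t,x,z)$ at every price $x$, so Proposition~\ref{prop:opt} applies. The bid $b^F_k(Z_{k-1})$ wins exactly when $K^F_k(X_k,Z_{k-1})\ge0$. Its gaps $g^F_k$ vanish, and Lemma~\ref{lem:gap} applies.
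\end{proof}

\section{One market with bid-dependent payments}
\label{sec:first}

Now let $d=1$ and $\theta>0$. Bidding the reservation price is wasteful, and the agency must follow the market closely. All discrete quantities in this section refer to the recursion (U).

\subsection{A bidding rule and its loss}

Let $\ell(t,x)=\theta(v(t)+\kappa\psi(x)^2)$. At the reservation price, this is the marginal cost of overbidding. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\lim_{\eta\downarrow0}\frac{\sigma^2}{2\eta}\,\E\int_0^T\ell(t,X_t)^2\,\one_{\{|K(t,X_t,Z^*_t)|\le\eta\}}\,dt.
\end{equation}
For instance, if $\theta=1$, $\kappa=0$, $G(z)=z$ and $v$ is constant, then $\Gamma=\sigma^2v^2\int_0^Tp_t(v)\,dt$, where $p_t$ is the density of $S_t$. The following lemma is proved in Appendix~\ref{app:occ}.

\begin{lemma}\label{lem:local}
The limit \eqref{eq:Gamma} exists, and $0<\Gamma<\infty$. If $J_n\to V_0$, $\eta_n\to0$ and $\eta_n/\sqrt h\to\infty$, then for every bounded interval $I$,
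\[
\frac{\sigma^2h}{\eta_n}\,\E\sum_k\ell(t_k,X_k)^2\one_{\{\xi_k\in\eta_nI\}}\longrightarrow\Gamma\,|I|.
\]
\end{lemma}

Set
\[
\eps=\sigma\sqrt h,\qquad y_k=\xi_k/\eps,\qquad \zeta_k=\sqrt{2\log y_k}\quad(y_k>1),\qquad L=\sqrt{\log\log n}.
\]
Consider the following censored strategy.
\begin{enumerate}
\item If $k=0$ or auction $k$ was won, bid a maximizer of $q_{k+1}(X_k,Z_k,\cdot)$ at auction $k+1$.
\item If that bid loses and $y_k\ge L$, bid
\[
a_{k+2}=\min\Bigl\{a_{k+1}+\eps\Bigl(\zeta_k+\frac{\log\zeta_k}{\zeta_k}\Bigr),\ b_{k+2}(Z_k)\Bigr\}.
\]
\item After any other loss, at an auction $j$, bid the reservation level $b_{j+1}(Z_j)$.
\end{enumerate}

\begin{theorem}\label{thm:first}
Assume (H1)--(H3), $d=1$ and $0<\theta\le1$. Then
\[
\Delta_n=\Bigl(\frac\Gamma8+o(1)\Bigr)(\log\log n)^2,
\]
and the loss $(V_n^U-J_n)/h$ of the strategy above has the same asymptotics.
\end{theorem}

The mechanism is as follows. At surplus $\eps y$, a good bid lies about $\zeta$ standard deviations above the last price and loses with probability about $\ell/(y\zeta)$. The overshoot in a lost auction is typically of size $\eps/\zeta$, but its tail forces a larger correction, of size $\eps\log\zeta/\zeta$. The theorem sums the cost of this correction over all scales of $y$.

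\subsection{Analysis of one auction}

Fix a state $(X_k,Z_k)=(x,z)$ with $|x|\le2\log n$ and $y=y_k\ge L/2$. Write $\zeta=\zeta_k$ and $\ell=\ell(t_k,x)$. Then $\zeta\to\infty$ and $\zeta\le C\sqrt{\log n}$. All $o(1)$ terms below are uniform in the state.

Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and tail. The increment $U=(X_{k+1}-x)/\eps$ has a continuous density $\hat\phi$, and
\begin{equation}\label{eq:gauss}
\hat\phi(u)=(1+o(1))\phi(u)\quad(|u|\le\log n),\qquad \P(|U|>u)\le Ce^{-u^2/3}\quad(u\ge0).
\end{equation}
The tail bound follows from Gronwall's lemma. By Girsanov's theorem, $\hat\phi/\phi$ is the Brownian-bridge expectation of an exponential. It\^o's formula, applied to the primitive of $\mu(t,\cdot)$ vanishing at $x$, bounds the modulus of its exponent by $C\eps\log^2n+Ch(\log n+\mathcal D)^2$, where $\mathcal D$ is the largest displacement of the bridge. This gives the first assertion. In particular, $\P(|U|>3\zeta)\le Cy^{-6}$.

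Define the standardized payoff and gap by
\[
\Psi(u)=\eps^{-1}q_{k+1}(x,z,x+\eps u),\qquad D(u)=\max\Psi-\Psi(u).
\]

\begin{lemma}\label{lem:one}
\begin{enumerate}
\item[(a)] Every maximizer $u^*$ of $\Psi$ satisfies $u^*\ge\zeta-C/\zeta$. If $u^*\le3\zeta$, then $H_{k+1}(x,z)\le\eps(y+C\zeta)$.
\end{enumerate}
Suppose also that $\eps y\le2/\log n$. Let $u_0=\zeta+O(1/\zeta)$ be the positive root of $y\phi(u_0)=\ell$.
\begin{enumerate}
\item[(b)] For each fixed $\delta>0$, $D(u)\ge c_\delta/\zeta$ whenever $|u-u_0|\ge\delta/\zeta$.
\item[(c)] For admissible bids,
\begin{align*}
D(\zeta+w)&\ge\min\{(\ell-o(1))w,1\}-C/\zeta &&(w\ge0),\\
D(\zeta-w)&\ge c\,e^{\zeta\min(w,1)}/\zeta &&(w\ge1/4).
\end{align*}
\item[(d)] For $u\le2\zeta$, $D(u)\le(\ell+o(1))(u-\zeta)^++C/\zeta+Cy\bar\Phi(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x'\le a$, let $f(x',a)=Q_{k+1}(x',z,a)$ be the winning payoff. It is bounded and Lipschitz, and $f(x',x')=\eps y+O(\eps+|x'-x|)$. Put
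\[
\lambda(x',a)=-\partial_af=\theta e^a\bigl(\bar M_{k+1}(x',z)+2\kappa\pi(x',a)\bigr).
\]
This function is bounded. We obtain
\begin{align}
\Psi(u)&=y\,\P(U\le u)+O(\zeta)\qquad(u\le3\zeta),\label{eq:Psi}\\
\Psi'(u)&=\bigl(y+O(1+|u|)\bigr)\hat\phi(u)-\E\bigl[\lambda(X_{k+1},x+\eps u);\,U\le u\bigr].\label{eq:dPsi}
\end{align}
The function $H_{k+1}(\cdot,z)$ is bounded and Lipschitz, and by \eqref{eq:neg} it vanishes above $b_{k+1}(z)$. Thus \eqref{eq:Kshape} gives
\begin{equation}\label{eq:HK}
K_{k+1}^+\le H_{k+1}\le CK_{k+1}^+.
\end{equation}

(a) Take a bid attaining $H_{k+1}(x,z)$ and raise it, if necessary, to $x+3\eps\zeta$. This gives $\max\Psi\ge H_{k+1}(x,z)/\eps-C\zeta\ge y-C\zeta$. If $u^*\le3\zeta$, comparison with \eqref{eq:Psi} yields the bound on $H_{k+1}$ and also $y\,\P(U>u^*)\le C\zeta$. Hence $u^*\ge\zeta/2$. The equation $\Psi'(u^*)=0$ then gives $y\phi(u^*)\le C$, so $u^*\ge\zeta-C/\zeta$.

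(b)--(d) Whenever $K_{k+1}(x',z)\le v(t_{k+1})/2$ and $a\ge x'$,
\[
\lambda(x',a)\ge\theta\bigl(v(t_{k+1})+\kappa e^{2x'}-K_{k+1}(x',z)\bigr)\ge c,
\]
with equality in the first step if $a=x'$. Since $\eps y\le2/\log n$, this applies to $x'=X_{k+1}$ on $\{|U|\le\log n\}$. Therefore $\Psi(u)\le y+C-cu$ for $u\ge0$. Together with \eqref{eq:Psi}, this gives a constant $C_0\ge3$ such that
\begin{equation}\label{eq:far}
D(u)\ge1\quad(u\ge C_0\zeta),\qquad D(u)\ge\sqrt y\quad(u\le\zeta/2).
\end{equation}
Between these two levels, \eqref{eq:dPsi} becomes
\begin{equation}\label{eq:slope}
\Psi'(u)=(1+o(1))\,y\phi(u)-\ell+o(1),\qquad y\phi(u)=\ell\,e^{(u_0^2-u^2)/2}.
\end{equation}
In this range $\Psi'\ge c_\delta$ to the left of $u_0-\delta/(2\zeta)$, and $\Psi'\le-c_\delta$ to the right of $u_0+\delta/(2\zeta)$. This proves (b).

For (c), use $D(u)\ge\Psi(\zeta)-\Psi(u)$ and integrate \eqref{eq:slope}. To the right of $\zeta$, we have $y\bar\Phi(\zeta)\le C/\zeta$. To the left, $y\phi(\zeta-w)\ge ce^{\zeta w}$ for $0\le w\le1$, and $\Psi'>0$ on $[\zeta/2,\zeta-1]$. The remaining bids are covered by \eqref{eq:far}.

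For (d) with $u\ge\zeta/2$, integrate \eqref{eq:slope} between $u$ and $u^*=\zeta+O(1/\zeta)$. For $u<\zeta/2$, \eqref{eq:Psi} gives $D(u)\le y\,\P(U>u)+C\zeta\le Cy\bar\Phi(u)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}

Call $k$ \emph{critical} if $L\eps\le\xi_k\le1/\log n$. For a given strategy put
\[
w_k=\frac{\eps\,\ell(t_k,X_k)^2\log\zeta_k}{y_k\zeta_k^2},\qquad
\mathcal S_n=\E\sum_{k\text{ critical}}w_k.
\]

\paragraph{Step 1: summation over scales.}
We have $w_k=\sigma^2h\,\ell^2f_n(\xi_k)$, where $f_n(\xi)=\log\zeta/(\xi\zeta^2)$ and $\zeta^2=2\log(\xi/\eps)$. Since $d\xi/\xi=\zeta\,d\zeta$,
\[
\int_{L\eps}^{1/\log n}f_n(\xi)\,d\xi=\Bigl[\tfrac12\log^2\zeta\Bigr]_{\xi=L\eps}^{\xi=1/\log n}\sim\tfrac18(\log\log n)^2.
\]
Cut the critical range into intervals $[\eta,(1+\delta)\eta]$, on each of which $f_n$ varies by a factor $1+O(\delta)$. Lemma~\ref{lem:occ}(b) gives $\mathcal S_n=O((\log\log n)^2)$ for every strategy. Lemma~\ref{lem:local} holds along every sequence $\eta_n$ in the critical range, hence uniformly over that range. Letting $\delta\downarrow0$, we get
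\begin{equation}\label{eq:S}
\mathcal S_n\sim\frac\Gamma8(\log\log n)^2\qquad\text{whenever }J_n\to V_0.
\end{equation}

\paragraph{Step 2: upper bound.}
Use the three-step strategy. Its first step has zero gap, and its other bids do not exceed the reservation level. By \eqref{eq:Kshape}, \eqref{eq:HK} and the boundedness and Lipschitz continuity of the winning payoff, any $a\le b_j(z)$ satisfies
\begin{equation}\label{eq:safe}
0\le H_j(x',z)-Q_j(x',z,a)\le CK_j(x',z)^+\qquad\text{for all }x'.
\end{equation}
Also $g_j\le\E_{j-1}[H_j-Q_j]$. The moment bounds of Lemma~\ref{lem:occ}(a) therefore give, for such bids,
\begin{equation}\label{eq:safe2}
\E_kg_j\le C\Bigl(\xi_k^++\frac{\eps}{1+y_k^2}\Bigr),\qquad j=k+1,\ k+2.
\end{equation}

If a reservation bid loses at auction $k$, then $\xi_k<0$. By \eqref{eq:safe2} and \eqref{eq:occ}, the auctions following such losses cost $O(1)$ in total. Every other nonzero gap can be charged to the last index $k$ at which the price was observed. It is either $g_{k+2}$, after one loss, or $g_{k+3}$, after two losses with $y_k\ge L$.

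Indices with $y_k<L$ cost $O(L^2)$ in total, by \eqref{eq:safe2} and Lemma~\ref{lem:occ}(b). Indices with $|X_k|>\log n$ cost $o(1)$, since gaps are bounded and $\sup_t|X_t|$ has Gaussian tails.

Consider any other $k$ and condition on $\F_k$. Let $U_1,U_2$ be the next two standardized increments. By \eqref{eq:safe}, the charged gaps are at most $C\eps(y+|U_1|+|U_2|)$. The event $\{\max_i|U_i|>3\zeta\}$ thus contributes $O(\eps y^{-2})$. If $u^*>3\zeta$, this accounts for the whole charge.

Suppose $u^*\le3\zeta$. As $b_{k+2}-X_k\ge c\eps y$, the minimum in step~2 of the strategy is inactive. The second bid is $X_k+\eps\Upsilon$, where
\[
\Upsilon=u^*+\zeta+\frac{\log\zeta}\zeta,\qquad \frac{\Upsilon^2}4\ge\zeta^2+\log\zeta-C
\]
by Lemma~\ref{lem:one}(a). On $\{\max_i|U_i|\le3\zeta\}$, one loss has probability at most $C/(y\zeta)$, and two losses have probability at most
\begin{equation}\label{eq:two}
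C\,\bar\Phi(\Upsilon/\sqrt2)\le C/(y\zeta)^2.
\end{equation}
So $g_{k+3}$ contributes $O(\eps/(y\zeta^2))$. It remains to estimate $g_{k+2}$.

Suppose first that $\xi_k>1/\log n$. If the second bid wins and $\max_i|U_i|\le3\zeta$, Lemma~\ref{lem:one}(a) gives $H_{k+2}-Q_{k+2}\le C\eps\zeta$. If it loses, we use \eqref{eq:safe} and \eqref{eq:two}. The charge is thus at most $C\eps/y\le Ch/\xi_k$. By Lemma~\ref{lem:occ}(b) on dyadic intervals, these charges sum to $O(\log\log n)$.

Suppose finally that $k$ is critical. By Lemma~\ref{lem:one}(b), $u^*=u_0+o(1/\zeta)$, so the first bid loses with probability $(1+o(1))\ell/(y\zeta)$. On $\{u^*<U_1\le3\zeta\}$ we have $y_{k+1}\sim y$ and $\zeta_{k+1}=\zeta+o(1/\zeta)$. Lemma~\ref{lem:one}(d), applied at the new state, gives
\[
g_{k+2}\le\eps(\ell+o(1))\frac{\log\zeta}\zeta+C\eps y\,\bar\Phi(\Upsilon-U_1).
\]
The last term integrates to $O(\eps/(y\zeta^2))$, as in \eqref{eq:two}. The charge at $k$ is therefore at most $(1+o(1))w_k$.

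Altogether, $\E\sum g_k\le(1+o(1))\mathcal S_n+O(\log\log n)$. By Step~1 and Lemma~\ref{lem:gap}, $J_n\to V_0$. Now \eqref{eq:S} gives the upper bound.

\paragraph{Step 3: lower bound.}
Take any censored strategy and a small fixed $\delta>0$. We claim that, at every critical $k\le n-2$,
\begin{equation}\label{eq:pair}
\delta g_{k+1}+\E_kg_{k+2}\ge(1-C\delta)w_k.
\end{equation}
Write $a_{k+1}=X_k+\eps u$. If $|u-u_0|\ge\delta/\zeta$, then $g_{k+1}\ge c_\delta\eps/\zeta$, which is much larger than $w_k$. So assume $|u-u_0|<\delta/\zeta$.

If auction $k+1$ is lost, the agency learns nothing more about the overshoot $w=U-u>0$. Its next bid is therefore $a_{k+1}+\eps u'$ for an $\F_k$-measurable $u'$. Relative to $X_{k+1}$, this is the standardized bid $u'-w$. For $w\le1$, Lemma~\ref{lem:one}(c) applies at the new state, where $\zeta_{k+1}=\zeta+o(1/\zeta)$. There are two cases.

If $u'\ge\zeta+(1-\delta)\log\zeta/\zeta$, consider $0<w\le\delta\log\zeta/\zeta$. This event has probability at least $(1-C\delta)\ell/(y\zeta)$. On it, $g_{k+2}\ge(1-C\delta)\eps\ell\log\zeta/\zeta$. This gives \eqref{eq:pair}.

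Otherwise, consider $\frac12\le w\le1$. There the density of $w$ is at least $ce^{-\zeta w}/y$, while $g_{k+2}\ge c\eps e^{\zeta w}\zeta^{\delta-2}$. Hence
\[
\E_kg_{k+2}\ge\frac{c\,\eps\,\zeta^\delta}{y\zeta^2}\ge w_k.
\]

This proves \eqref{eq:pair}. Summation gives $(1+\delta)\E\sum g_k\ge(1-C\delta)\mathcal S_n-O(1)$. Apply this to strategies with $J_n\ge V^C_n-h$. By Step~2 they satisfy $J_n\to V_0$. Lemma~\ref{lem:gap} and \eqref{eq:S} finish the proof on letting $\delta\downarrow0$.\qed

\section{Several markets and the need for exploration}
\label{sec:multi}

With a shared budget, a price that is too high to pay can still matter. It predicts future spending, and so affects the reservation price in the other markets.

\begin{theorem}\label{thm:multi}
Assume (H1), (H2), (H3)(A), $d\ge2$ and $\theta=0$, and let $G\in C^2$ with $G''>0$. Then
\[
c\,n^{1/3}\le\Delta_n\le C\,n^{1/3}.
\]
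Moreover, there is $c_1>0$ with the following property. For every sequence of censored strategies with $(V^U_n-J_n)/h=O(n^{1/3})$, the expected number of purchases with $K^i(t_k,X_k,Z_k)\le-c_1$ lies between two positive multiples of $n^{1/3}$.
\end{theorem}

We use the recursion (F) and write $\xi^i_k$ for the surplus in market $i$. Call an outcome \emph{wrong} if it is a win with $\xi^i_k<0$ or a loss with $\xi^i_k>0$. Let $\mathcal R$ be the expected sum of $|\xi^i_k|$ over wrong outcomes. Since $Z_k-Z_{k-1}=O(h)$, Lemma~\ref{lem:gap} gives $(V^F_n-J_n)/h=\mathcal R+O(1)$.

Buying at date $l$ according to the sign of $\xi^i_k$ costs at most
\begin{equation}\label{eq:wrong}
|\xi^i_l-\xi^i_k|\,\one_{\{|\xi^i_l-\xi^i_k|\ge|\xi^i_k|\}}.
\end{equation}
An uncensored agency can do this with $l=k+1$. The conditional expected cost is at most $C\sqrt h\,(1+|\xi^i_k|/\sqrt h)^{-2}$, which sums to $O(1)$ by \eqref{eq:occ}. Hence, for every strategy,
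\begin{equation}\label{eq:R}
(V^U_n-J_n)/h=\mathcal R+O(1).
\end{equation}

\subsection{An inspection schedule}

Put $\varrho_k=\max\{1,h^{-1/3}\min_i|\xi^i_k|\}$. A round starts at an index $k$ where $X_k$ is known, and lasts $m=\lceil h^{-1/3}\varrho_k^{3/2}\rceil$ dates. During the round, buy exactly in the markets with $\xi^i_k>0$. At its last date, buy in every market. This reveals $X_{k+m}$ and starts the next round.

Within a round, $\xi^i_l-\xi^i_k$ has conditional $L^p$ norm at most $C_ph^{1/3}\varrho_k^{3/4}$. Use $p=1$ if $\varrho_k=1$, and Markov's inequality with $p=10$ otherwise. In both cases the expectation of \eqref{eq:wrong} is at most $Ch^{1/3}\varrho_k^{-3/2}$. A round therefore has conditional expected cost $O(1)$, including its inspection.

The same moment bound gives $\E_k\varrho_l\le C\varrho_k$. By Jensen's inequality, every round with $k+m\le n$ satisfies
\[
\E_k\sum_{l=k+1}^{k+m}\varrho_l^{-3/2}\ge c\,h^{-1/3}.
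\]
On the other hand, $\E\sum_l\varrho_l^{-3/2}\le Ch^{-2/3}$ by \eqref{eq:occ}. The expected number of rounds is thus $O(h^{-1/3})$, which proves the upper bound.

\subsection{The lower bound}

We first find a region in which an unwanted market affects the decision in market~1. For $z_0\in[0,\bar\Pi T]$ let $x^0_i=\log(v_i(T)/G'(z_0))$. For small $\tau$, use the coordinates $t=T-\tau u$ and $x=x^0+\sqrt\tau\chi$, and set
\[
O(z_0)=\bigl\{1<u<2,\ |\chi_1|<2,\ 1<\chi_j<3\ (j\ge2),\ |z-z_0|<(3\bar\Pi+2)\tau\bigr\}.
\]

\begin{lemma}\label{lem:box}
One can fix $\tau>0$ and $c_1>0$ such that, for every $z_0$, the following hold on $O(z_0)$: $K^j\le-2c_1$ for $j\ge2$; $\partial_{x_2}K^1\ge c_1$; and $\chi_1K^1\le-c_1$ when $|\chi_1|\ge\frac12$.
\end{lemma}

\begin{proof}
For $t\ge T-2\tau$ and $z=z_0+O(\tau)$, \eqref{eq:sand} gives $M=G'(z_0)+O(\tau)$ at all prices, and likewise for $M_k$. Hence $K^i=-v_i(T)\sqrt\tau\chi_i+O(\tau)$ for bounded $\chi$. This proves the first and third assertions.

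By \eqref{eq:env}, $M_k$ is the expectation of $G'(Z_n)$ under the optimal split bids. These buy in market $i$ when $X^i<x^0_i-C\tau$ and abstain when $X^i>x^0_i+C\tau$. Let $n\to\infty$, expand $G'$ and use Brownian scaling. As $\tau\downarrow0$,
\[
\frac{M-G'(z)}\tau\longrightarrow G''(z_0)\sum_ie^{x^0_i}\int_0^u\bar\Phi\Bigl(\frac{\chi_i}{\sqrt{\Sigma_{ii}w}}\Bigr)dw,
\]
uniformly for bounded $\chi$ and for $z_0,z,u$ in the stated ranges. By \eqref{eq:grad}, the $\chi$-gradients of the left side are uniformly H\"older continuous, so they converge too. The limit has strictly negative derivative in $\chi_2$. Since $\partial_{x_2}K^1=-\psi(x_1)\partial_{x_2}M$, the second assertion follows.
\end{proof}

Consider any censored strategy. We can choose $z_0$ in a fixed finite set so that, at the first auction after $T-3\tau$, the event $\{|Z_k-z_0|\le\tau,\ |X_k|\le C\}$ has probability at least $c$. Given this event, nondegeneracy of the diffusion gives probability at least $c$ to the following: during $\frac54\le u\le\frac74$, the state stays in a fixed compact subset of $O(z_0)$, and $\chi_1$ moves from below $-1$ to above $1$. Then $\xi^1$ changes sign.

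Fix $\lambda\ge1$ and put $\eta=\lambda h^{1/3}$. Call $k$ \emph{marked} if the state is in $O(z_0)$ and $|\xi^1_k|\le\eta$. By Lemma~\ref{lem:occ}(c), the expected number of marked indices is at least $c\eta/h$. Let $m=\lceil\eta^2/h\rceil$. At the first marked index $k$, open a block consisting of auctions $k+1,\dots,k+m$. Open the next block at the first marked index from $k+m$ on, and continue. The expected number of blocks is at least $c/\eta$. The constants here and below do not depend on $\lambda$.

Condition on $\F_k$ at the opening of a block. Define a \emph{shadow} strategy by reporting to the agency that all its bids in markets $j\ge2$ lose during the block. Since $X^1$ solves an autonomous equation, the shadow outcomes in market~1 are measurable with respect to $\F_k$ and $B^1$.

For $l$ in the second half of the block, \eqref{eq:lin} reads
\[
\xi^1_l=\xi^1_k+\alpha\,(B^1_l-B^1_k)+Y+O(\eta^{3/2}).
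\]
Here $|\alpha|\le C$, and $Y$ is a centered Gaussian variable independent of the path $B^1$. Its variance is at least $c\eta^2$, because $\Sigma$ is nondegenerate and $\partial_{x_2}K^1\ge c_1$. Whatever the shadow outcome, $Y$ has probability bounded below of pushing the surplus to the opposite side. Thus, with probability at least some $p_1>0$, the shadow outcome at $l$ is wrong and $|\xi^1_l|\ge\eta$.

The actual and shadow strategies agree until the agency wins in another market. If the probability of such a win during the block is at most $p_1/2$, the block has expected cost at least $cm\eta\ge c\lambda^3$. Otherwise, with probability at least $p_1/3$, it contains a purchase with $K^j\le-c_1$, since the state moves by $o(1)$ in probability during a block.

Let $\mathcal N$ be the expected number of purchases with surplus at most $-c_1$. Summing over blocks gives
\begin{equation}\label{eq:trade}
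\lambda^{-3}\mathcal R+\mathcal N\ge c\,\lambda^{-1}n^{1/3}.
\end{equation}
Also $\mathcal R\ge c_1\mathcal N/2$. Taking $\lambda=1$ and using \eqref{eq:R} proves $\Delta_n\ge cn^{1/3}$. If $\mathcal R=O(n^{1/3})$, then $\mathcal N=O(n^{1/3})$, and a sufficiently large fixed $\lambda$ in \eqref{eq:trade} bounds $\mathcal N$ below by a multiple of $n^{1/3}$. This completes the proof of Theorem~\ref{thm:multi}.\qed

\section{Discussion and conclusion}
\label{sec:disc}

In one market, a bid at the reservation price wins as soon as the price becomes attractive again. Information therefore returns when it is needed. In several markets this protection fails, because the decision in one market depends on prices that the agency does not wish to pay in the others.

\paragraph{Operational implications.}
Under (H1)--(H3), with one market and clearing-price settlement, a suitable pacing rule is optimal in continuous time without any price estimate. With one market and bid-dependent payments, even a free and exact report of all past prices is worth only a multiple of $(\log\log n)^2$ auctions. This bounds what an agency should pay for auxiliary campaigns that report on past prices. In the shared-budget setting of Theorem~\ref{thm:multi}, exploration is necessary, and the appropriate fraction of auctions to devote to it is of order $n^{-2/3}$.

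\paragraph{Limitations and outlook.}
The dynamics are known, the budget constraint is soft, and auction prices carry no independent noise. The value of an impression does not depend on the bid, so the seasonal experiment of \cite{GP} is not covered. We do not determine the loss when (H3) fails, or the leading constant in Theorem~\ref{thm:multi}. Finally, $(\log\log n)^2$ grows so slowly that lower-order terms may dominate at practical frequencies.

\appendix

\section{Regularity and convergence of the recursions}
\label{app:dp}

We prove Proposition~\ref{prop:dp}. Two facts hold uniformly in the starting point. Over a time $\tau$, the process $X$ stays within $O(\sqrt\tau)$ of the solution of $\dot x=\mu(t,x)$ in every $L^p$. Also, $\psi(X^i)$ has bounded drift and diffusion coefficients.

(a) Let $\Lambda$ be the Lipschitz constant of $G'$. By induction, $W_k$ is concave in $z$ and $W_k+\Lambda z^2/2$ is convex. The first property follows from joint concavity of $\mathcal B_k$ in $(z,\nu)$. The second is stable under translations, averages and suprema. Thus $M_k$ exists and is nondecreasing and $\Lambda$-Lipschitz.

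The maxima are attained. In (F), the set of attainable pairs $(r,\Pi)$ is compact. In (U), the objective is weakly continuous in $\nu$, because $X_k$ has a density. Freezing $\nu$ at an optimum gives a differentiable function of $z$ that touches $W_{k-1}$ from below. This proves \eqref{eq:env}, from which the other assertions follow.

(b) The first bound follows from \eqref{eq:sand}. Telescoping gives
\[
\bar M_k=G'+\sum_{l>k}P_{k,l}(M_l-\bar M_l).
\]
Under (H1), the derivative formulas of \cite{EL} give $\|\nabla^jP_{t,t+\tau}f\|_\infty\le C\tau^{-j/2}\|f\|_\infty$ for $j=1,2$. By interpolation, $[\nabla P_{t,t+\tau}f]_{1/2}\le C\tau^{-3/4}\|f\|_\infty$. Summing proves \eqref{eq:grad}. It follows that, given $X_{k-1}=x$,
\begin{equation}\label{eq:Minc}
\|M_k(X_k,z)-\bar M_{k-1}(x,z)\|_{L^p}\le C_p\sqrt h.
\end{equation}

(c) For bounded $m\ge m_0$, the function $\mathcal H(t,x,m)=\max_a(r-m\Pi)$ is Lipschitz in $t$, $m$ and the $\psi(x_i)$. It has no jump at the cap, by (H2). Consider the period $[t_{k-1},t_k]$, starting from $(x,z)$, with continuation value $W_k$. By \eqref{eq:Minc}, any bids, whether continuous-time, discrete or split, earn at most
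\[
P_{k-1,k}W_k(x,z)+h\,\mathcal H\bigl(t_k,x,\bar M_{k-1}(x,z)\bigr)+O(h^{3/2}).
\]
Conversely, take a maximizer in $\mathcal H$, abstain where it does not buy, and elsewhere raise its amount by $h^{1/4}$, up to the cap. At any time in the period a raised bid loses with probability $O(h^{1/4})$. These constant bids attain the displayed value up to $O(h^{5/4})$ in each of the problems. Summing over periods gives
\[
|V(t,\cdot,\cdot)-P_{t,t_k}W_k|\le Ch^{1/4},\qquad t_{k-1}<t\le t_k.
\]

Uniform convergence of functions with uniformly H\"older continuous derivatives implies uniform convergence of the derivatives. Apply this first in $z$, and then to $P_{t,t_k}\bar M_k$ in $x$. We obtain the asserted convergence, and \eqref{eq:sand} and \eqref{eq:grad} pass to the limit. They imply that $M$ is continuous. Continuity of $\nabla M$ then follows by interpolation.\qed

\section{Existence and regularity of the reservation price}
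\label{app:res}

We prove Proposition~\ref{prop:res}. The argument first finds a cone of monotone directions and then uses a Harnack inequality to make the monotonicity strict, in the spirit of Caffarelli's method for free boundaries \cite{Caf}.

\paragraph{Step 1: monotone directions.}
We claim that there is $\rho>0$ such that, for all $\delta\in[0,\infty)^d$,
\begin{equation}\label{eq:cone}
M\bigl(t,x+\delta,z-\rho\min_j\delta_j\bigr)\ge\Theta\bigl(M(t,x,z)\bigr),
\end{equation}
where
\[
\Theta(m)=e^{-\max_j\delta_j}m\quad\text{in case (A)},\qquad
\Theta(m)=m+R(t,x+\delta)-R(t,x)\quad\text{in case (B)}.
\]
We prove this for $M^F_k$ by backward induction, with $\rho_k=\rho_ne^{-C(T-t_k)}$. It holds at $k=n$ for a small constant $\rho_n$. Indeed, $\log G'$ is Lipschitz in case (A), and $-R_x\ge2\sqrt{\kappa v}$ in case (B).

Suppose it holds for $M_k$. Let $\hat M=-\partial_z\max_\nu\mathcal B_k$. Then $\hat M(x,z)=M_k(x,z+h\Pi)$, where $\Pi$ is the optimal spending. By the first-order condition, the optimal $\nu$ maximizes $r-\hat M\Pi$. Denote the marginal costs and spendings at the original and shifted points by $(m,\Pi)$ and $(m',\Pi')$. Suppose that $m'<\Theta(m)$. We show that $\Pi'\ge\Pi$.

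In case (A), a market with positive purchases at the original point has $me^{x_i}\le v_i$. Hence $m'e^{x_i+\delta_i}<v_i$. By (H2), the shifted price is below $A$. The market is therefore bought in full, at a price at least as high.

In case (B), a purchase at the original point implies $R(t_k,x)\ge m$. Hence $R(t_k,x+\delta)>m'$, and again the shifted price is below $A$ and the market is bought in full. The optimal payment is the projection of $-m/(2\kappa)$ onto $[e^x,\theta A+(1-\theta)e^x]$. It does not decrease under the shift, since $m'<m$.

In both cases, monotonicity in $z$ and the induction hypothesis now give
\[
m'\ge M_k\bigl(x+\delta,z+h\Pi-\rho_k\min_j\delta_j\bigr)\ge\Theta(m),
\]
a contradiction. So the claim holds for $\hat M$.

Finally, $M_{k-1}=P_{k-1,k}\hat M$. Drive the processes started at $x$ and $x+\delta$ by the same noise. Their difference $\delta'$ at $t_k$ satisfies $\delta'_j\ge e^{-Ch}\delta_j$. In case (A) we also have $\delta'_j\le\delta_j$. In case (B), It\^o's formula and (H3) give
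\[
\E\bigl[R(t_k,X_k+\delta')-R(t_k,X_k)\bigr]\ge R(t_{k-1},x+\delta)-R(t_{k-1},x).
\]
This completes the induction. Letting $n\to\infty$ proves \eqref{eq:cone}.

\paragraph{Step 2: strict monotonicity.}
Fix $z$. Put $N=M+\partial M$ in case (A), and $N=\partial(M-R)$ in case (B). By \eqref{eq:cone} with equal components $\delta_j$, we have $N\ge0$ and
\[
M(t,x,z+\rho\delta)-M(t,x,z)\le\delta\bigl(N(t,x)+o(1)\bigr)\qquad(\delta\downarrow0),
\]
locally uniformly. Divide the continuous-time form of \eqref{eq:sand} by the time lag and let the lag vanish. In the sense of distributions,
\[
-(\partial_t+\mathcal L)M=\omega N,\qquad 0\le\omega\le\bar\Pi/\rho,
\]
for a measurable $\omega$. Interior parabolic regularity gives $\nabla N\in L^2_{\rm loc}$. Differentiating the equation yields
\begin{equation}\label{eq:super}
(\partial_t+\mathcal L)N+\partial(\omega N)\le CN.
\end{equation}
Indeed, in case (B) the left side equals $-\mu_xN-\partial_x(\partial_t+\mathcal L)R$. In case (A) it equals $-\omega N+\sum_j|\partial_x\mu_j|\,\partial_{x_j}M$. Here \eqref{eq:cone} implies $M+\sum_j\delta_j\partial_{x_j}M\ge0$ for all $\delta\in[0,1]^d$. The choice $\delta_j=1-|\partial_x\mu_j|/C$ bounds the sum by $CN$.

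We use the weak Harnack inequality \cite{Tru}. Consider a nonnegative weak supersolution, in a cylinder, of a uniformly parabolic linear equation in divergence form with bounded measurable coefficients. Its average on an earlier interior subcylinder is at most a constant times its infimum on a later one, separated in time from the first. The constant depends only on the geometry, the ellipticity and the coefficient bounds. We apply this to \eqref{eq:super} with time reversed.

By \eqref{eq:grad}, there is $\tau_0>0$ such that $N\ge c$ for all $t\ge T-\tau_0$. Given an earlier point $(t_0,x_0)$, translate space along the solution of $\dot x=\mu(t,x)$ through it. On the cylinder of unit radius over $[t_0,T]$, the coefficients are then bounded independently of $(t_0,x_0,z)$. Hence $N(t_0,x_0)\ge c$ everywhere, with a smaller constant.

\paragraph{Step 3: conclusion.}
Since $M$ is bounded, $K^i\ge c$ when $\psi(x_i)$ is small. By (H2), $K^i\le-c$ when $\psi(x_i)$ is near or above $A$. Between these levels, $\partial K^i=-e^{x_i}N$ in case (A), and $\partial K=K-e^xN$ in case (B). This proves the first assertion of the proposition. For $d=1$, it shows that $K$ crosses the band $[-\eta_0,\eta_0]$ exactly once, which gives the remaining assertions. They extend to $K^i_k$ by Proposition~\ref{prop:dp}(c), after reducing $\eta_0$ and $c$.\qed

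\section{Occupation estimates}
\label{app:occ}

\begin{proof}[Proof of Lemma~\ref{lem:occ}]
(a) The bounded sequences $\psi(X^i_k)$ and $\bar M_k(X_k,Z_k)$ have conditional drift $O(h)$ and increments $O(\sqrt h)$ in every conditional $L^p$, by Proposition~\ref{prop:dp} and \eqref{eq:Minc}. So does $\xi_k$, which is a smooth function of them and of time. Burkholder's inequality gives the moment bounds.

If $|X_k|\le\tau^{-1/4}$, then $X_l-X_k=B_l-B_k+O(\tau^{3/4})$ in $L^2$. Taylor's formula and \eqref{eq:grad} give \eqref{eq:lin} with $K^i_l(X_k,Z_k)$ in place of $\xi_k$. Taking expectations shows that these two quantities differ by $O(\tau^{3/4})$.

(b) Write $\Delta\xi=\xi_{k+1}-\xi_k$. We may assume $\eta\le\eta_0/2$ and discard indices with $|X_k|>\log n$. Take a convex $F$ with $F''=\eta^{-1}\one_{[-2\eta,2\eta]}$ and $|F'|\le2$. The nonnegative terms
\[
F(\xi_{k+1})-F(\xi_k)-F'(\xi_k)\Delta\xi
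\]
have bounded expected sum, by (a). When $|\xi_k|\le\eta$, such a term is at least $\min(|\Delta\xi|,\eta)^2/(2\eta)$. By \eqref{eq:lin} and Proposition~\ref{prop:res}, its conditional mean is at least $ch/\eta$. This proves the first bound, and \eqref{eq:occ} follows by a dyadic decomposition.

We record a consequence. If $|F'''|\le C\eta^{-2}\one_{[-C\eta,C\eta]}$, then
\begin{equation}\label{eq:ito}
\E_kF(\xi_{k+1})-F(\xi_k)=F'(\xi_k)\E_k\Delta\xi+\tfrac12F''(\xi_k)\E_k(\Delta\xi)^2+\mathcal E_k,
\end{equation}
with $\E\sum_k|\mathcal E_k|\le C\sqrt h/\eta$. Indeed, the third and fifth moment bounds give $|\mathcal E_k|\le C\eta^{-2}h^{3/2}(1+|\xi_k|/\eta)^{-2}$.

(c) With probability tending to one, all increments of $\xi$ are at most $h^{1/3}$ in modulus. Hence, with probability at least $p_0/2$, there is a first index $k_0$ at which the state is in $O'$ and $|\xi_{k_0}|\le\eta_n$. Fix a small $\tau$. Let $k_1$ be the earlier of $k_0+\lceil\tau/h\rceil$ and the next exit from $O$. An early exit has conditional probability $O(\tau)$. So \eqref{eq:lin} gives
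\[
\E_{k_0}|\xi_{k_1}|\ge c\sqrt\tau-C\tau^{3/4}.
\]
Take a smoothing $F$ of the absolute value at scale $\eta_n$, with $0\le F''\le C\eta_n^{-1}\one_{[-\eta_n,\eta_n]}$. Sum \eqref{eq:ito} over $k_0\le k<k_1$. The drift terms contribute $O(\tau)$. For small fixed $\tau$, we obtain
\[
c\,p_0\sqrt\tau\le\frac{Ch}{\eta_n}\,\E\#\{k_0\le k<k_1:|\xi_k|\le\eta_n\}+o(1),
\]
as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For a smooth compactly supported probability density $\varphi$, put $\varphi_\eta=\eta^{-1}\varphi(\cdot/\eta)$ and
\[
\Gamma_n(\varphi,\eta)=\sigma^2h\,\E\sum_k\ell(t_k,X_k)^2\varphi_\eta(\xi_k).
\]
These numbers are bounded for $\eta\ge\sqrt h$, by Lemma~\ref{lem:occ}(b). We compare the scale $\eta_n$ with a fixed small scale $\eta$. Let $\tilde\varphi$ be a second such density. Let $F$ vanish near $-\infty$ and satisfy $F''=\varphi_{\eta_n}-\tilde\varphi_\eta$. Then $|F|\le C\eta$ and $|F'|\le\one_{[-C\eta,C\eta]}$.

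Let $\omega(t,z)$ be Lipschitz on $[0,T]\times[0,\bar\Pi T]$. Multiply \eqref{eq:ito}, applied at each of the two scales, by $\omega(t_k,Z_k)$ and sum. This weight has bounded variation, so summation by parts makes the left side $O(\eta)$. The drift terms are $O(\eta)$ by Lemma~\ref{lem:occ}(b). Using \eqref{eq:lin} for the second moment, we get
\[
h\,\E\sum_k\omega(t_k,Z_k)\,K_x(t_k,X_k,Z_k)^2\,(\varphi_{\eta_n}-\tilde\varphi_\eta)(\xi_k)=O_\omega(\eta)+o(1).
\]
In the nonzero terms, $X_k=b(t_k,Z_k)+O(\eta)+o(1)$. Choose $\omega$ uniformly close to the continuous function $\ell^2/K_x^2$, evaluated at $x=b(t,z)$. It follows that
\[
\lim_{\eta\downarrow0}\limsup_n|\Gamma_n(\varphi,\eta_n)-\Gamma_n(\tilde\varphi,\eta)|=0.
\]
For fixed $\eta$, Proposition~\ref{prop:opt} gives
\[
\Gamma_n(\tilde\varphi,\eta)\longrightarrow\sigma^2\,\E\int_0^T\ell(t,X_t)^2\,\tilde\varphi_\eta\bigl(K(t,X_t,Z^*_t)\bigr)\,dt.
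\]
Hence the right side has a finite limit as $\eta\downarrow0$, independent of $\tilde\varphi$, and $\Gamma_n(\varphi,\eta_n)$ converges to it. Approximating indicators from above and below proves both convergence statements.

Finally, $b$ is bounded. With probability bounded below, $X$ crosses a neighborhood of the range of $b$ during $[T/3,2T/3]$ while staying in a fixed compact set. Lemma~\ref{lem:occ}(c) and $\ell\ge\theta\min v$ then give $\Gamma>0$.
\end{proof}

\end{document}
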